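\documentclass[11pt, onecolumn, a4paper]{article}

\usepackage{amssymb, amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\unit}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hC}{\hat{C}}

\begin{document}

\title{Performance Bounds for Multiclass FIFO over a Fading Channel: A Reversible Markov Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When users with different fading rates share a FIFO queue, the time needed to send a set of packets depends on their order. This paper asks what can be guaranteed for every order. The rates are assumed positive and driven by a finite continuous-time Markov chain that is independent of the arrivals. For reversible chains, we characterize exactly the constant-rate multiclass FIFO systems that the fading system keeps up with, up to a lag with a prescribed exponential tail. For leaky-bucket traffic, this gives the worst-case stability threshold and the exact set of delay exponents that hold for all burst sizes. For exponents up to the spectral gap of the chain, the worst order is fine interleaving of the classes, and this range cannot be enlarged in general. Reversibility is necessary for the stability result: every non-reversible chain admits three classes whose queue is unstable although the load is below one in every channel state.
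\end{abstract}

\section{Introduction}\label{sec-1}

In a multiclass FIFO queue, packets leave in the order in which they came, and each is transmitted at a rate that depends on its class. Jiang \cite{Jiang13} analyzed this queue for constant rates $C_n$ and leaky-bucket traffic with rates $r_n$ and bursts $\sigma_n$. He showed that, if $\sum_n r_n/C_n \le 1$, the worst-case delay is $\sum_n \sigma_n/C_n$, and he also gave backlog, guaranteed rate and service curve results.

One of the motivating examples in \cite{Jiang13} is a wireless downlink. There the rate of each user also varies in time, and this creates an effect that is absent both with constant rates and with a single class. The packets sent earlier determine when a later packet meets the channel, so the total transmission time depends on the order of the packets. Leaky buckets say little about this order. It is therefore natural to ask which order is the worst, and whether the constant-rate bounds survive with each $C_n$ replaced by a suitable effective rate.

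This paper answers these questions for finite reversible Markov channels with positive rates, when the arrivals do not depend on the channel. The main result is that a guarantee holds for all packet orders as soon as it passes an eigenvalue test for all constant mixtures of the classes. From this follow delay, backlog and guaranteed rate bounds, the stability threshold, and the best delay exponent that is valid for all burst sizes. We also show that the stability result fails for every non-reversible chain.

Sec.~\ref{sec-2} sets up the model. Sec.~\ref{sec-3} shows what existing results give and where they fall short. Sec.~\ref{sec-4} states and proves the new results. Sec.~\ref{sec-5} concludes and discusses related work.

\section{The System Model}\label{sec-2}

\subsection{The Channel and the Traffic}

Time is continuous. The channel state $Z(t)$, $t \in \mathbb{R}$, is a stationary irreducible Markov chain on a finite set with at least two states. Its generator is $Q$ and its stationary distribution is $\pi$. There are $N$ classes, and in state $i$ a packet of class $n$ is transmitted at rate $C_n(i) > 0$.

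Functions of the state are multiplied and divided pointwise, and they act as diagonal matrices in matrix products. We write $\av{f} = \sum_i \pi_i f(i)$. The channel is {\em reversible} if $\av{f\,Qg} = \av{g\,Qf}$ for all $f, g$. Examples are two-state channels, birth--death fading models (cf.\ \cite{WM95}), and any collection of independent channels of these types, one per user. For a reversible channel, $\lambda$ denotes the smallest positive eigenvalue of $-Q$ (the spectral gap), and $\Lambda$ the largest.

An {\em input} is a sequence of packets $p^1, p^2, \dots$ with arrival times $0 \le a^1 \le a^2 \le \cdots$, finitely many in each bounded interval. Packet $p^j$ has class $n_j$ and length $l^j$, which may be any positive real number. Inputs are deterministic. Random inputs that are independent of $Z$ are covered by conditioning on the input. An input {\em conforms} to $(r,\sigma)$ if, for each $n$, at most $r_n t + \sigma_n$ bits of class $n$ arrive in any closed interval of length $t$. All $r_n$ and $\sigma_n$ are positive.

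The server is work-conserving, starts empty, has an unlimited buffer, and serves packets in the order of their indices. Let $F_j(s)$ be the time at which $p^j$ finishes if it starts at $s$, so that $\int_s^{F_j(s)} C_{n_j}(Z(t))\,dt = l^j$. Each $F_j$ is an increasing bijection of $\mathbb{R}$. With $d^0=0$, the departure times are
\begin{equation}\label{eq-d}
d^j = F_j(\max\{a^j, d^{j-1}\}) = \max_{k \le j} F_j \circ \cdots \circ F_k (a^k).
\end{equation}

A {\em mixture} is a nonzero vector $x \in [0,\infty)^N$. The unit vector $\unit_n$ is the mixture consisting of class $n$ alone. We put
$$
T_n = \frac{1}{C_n}, \qquad T_x = \sum_n x_n T_n, \qquad \rho = T_r = \sum_n \frac{r_n}{C_n}, \qquad H = \av{1/\rho}.
$$
Thus $\rho(i)$ is the load of \cite{Jiang13}, evaluated in state $i$.

\subsection{Performance Metrics of Interest}

(i) The delay of $p^j$ is $D^j = d^j - a^j$.

(ii) The backlog $B(t)$ is the total length of the packets with $a^j \le t < d^j$.

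(iii) For a packet $p^j$ of class $n$, the guaranteed rate clock \cite{GLV97} is $GRC^j(R) = \max\{a^j, GRC^{j'}(R)\} + l^j/R$. Here $p^{j'}$ is the previous packet of class $n$, and $GRC^{j'}(R)=0$ if there is none.

(iv) Given positive constants $\hC = (\hC_1, \dots, \hC_N)$, the {\em reference system} is the multiclass FIFO queue with the same input and the constant rates $\hC_n$. Its departure times are
\begin{equation}\label{eq-dhat}
\hat d^j = \max_{k \le j} \Big\{ a^k + \sum_{m=k}^{j} \frac{l^m}{\hC_{n_m}} \Big\},
\end{equation}
and the {\em lag} of $p^j$ is $d^j - \hat d^j$.

\section{Direct Results and the Limitations}\label{sec-3}

By (\ref{eq-d}), lowering the rates can only postpone departures. This gives two reductions to known results.

The first removes the fading. Lower $C_n(i)$ to $\underline{C}_n = \min_i C_n(i)$. By \cite{Jiang13}, if $\sum_n r_n/\underline{C}_n \le 1$, then every conforming input has $D^j \le \sum_n \sigma_n/\underline{C}_n$.

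The second removes the classes. Choose weights $w_n > 0$, let $c(i) = \min_n w_n C_n(i)$, and lower $C_n(i)$ to $c(i)/w_n$. If a bit of class $n$ is counted as $w_n$ units of work, the result is a single-class queue with rate $c(Z(t))$. Effective capacity theory \cite{WN03, Liu07} then yields exponential delay bounds, provided that
\begin{equation}\label{eq-direct}
\sum_n w_n r_n < \av{\min_n w_n C_n}.
\end{equation}

\subsection{The Limitations}

The first reduction charges each packet for the worst state. The second charges it for whichever user currently has the worst channel.

Consider $N$ users with equal traffic rates and independent two-state channels. Each channel offers 100 Mbps with probability $0.9$ and 1 Mbps otherwise. The first reduction admits 1 Mbps in total. In (\ref{eq-direct}), equal weights are optimal by symmetry and concavity, and they admit $1 + 99 \cdot 0.9^N$ Mbps. For $N=50$ this is about 1.5 Mbps, although each user has a mean rate of 90.1 Mbps.

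One might instead substitute the mean rates, or the single-user effective capacities, into the formulas of \cite{Jiang13}. The next section shows that neither substitution is valid in general.

\section{Main Results}\label{sec-4}

The statements come first. Their proofs are in Sec.~\ref{sec-proofs}, and Sec.~\ref{sec-comp} returns to the direct results. The channel is assumed reversible everywhere except in Th.~\ref{th-rev}.

\subsection{Summary of Main Results}

For $\theta > 0$, let
$$
M = I + Q/\theta, \qquad q(v) = \av{v\,Mv}.
$$
For a mixture $x$, the matrix $T_x M$ is irreducible with nonnegative off-diagonal entries. Let $\gamma_\theta(x)$ be its Perron eigenvalue, that is, the eigenvalue with a positive eigenvector. Since $T_xM$ is self-adjoint for the inner product $\av{uv/T_x}$,
\begin{equation}\label{eq-var}
\gamma_\theta(x) = \max_{v \neq 0} \frac{q(v)}{\av{v^2/T_x}} > 0 .
\end{equation}
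This is the effective time, at exponent $\theta$, needed to send $x_n$ bits of every class $n$ when the classes are perfectly interleaved; see (\ref{eq-fk}) below.

Call $\hC$ {\em $\theta$-admissible} if
$$
\gamma_\theta(x) \le \sum_n \frac{x_n}{\hC_n} \quad \text{for every mixture } x .
$$
Define the {\em effective load} by
$$
\bar\gamma_\theta(r) = \sup \big\{ \gamma_\theta(x^1) + \cdots + \gamma_\theta(x^k) : k \ge 1,\ x^1 + \cdots + x^k = r \big\},
$$
where the $x^m$ are mixtures. The bounds use the constants
$$
\chi = \max_n \av{C_n}\av{1/C_n}, \quad
\Gamma = \max_{n,i,i'} \frac{C_n(i)}{C_n(i')}, \quad
\kappa = \inf_{t>0} \frac{e^{\theta(\Gamma-1)t}}{\min_{i,i'} (e^{tQ})_{ii'}} .
$$

\begin{theorem}\label{th-main}
(i) {\bf Constant-Rate Guarantee:} The vector $\hC$ is $\theta$-admissible if and only if there is a finite $K$ such that, for every input, every $j$ and every $y \ge 0$,
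\begin{equation}\label{eq-main}
\Prob\{ d^j > \hat d^j + y \} \le K e^{-\theta y}.
\end{equation}
In that case one may take $K = \kappa\sqrt{e\chi}$. If $\hC/(1-\delta)$ is $\theta$-admissible for some $\delta \in (0,1)$, one may also take $K = e\sqrt{e\chi}/\delta$.
\end{theorem}

\begin{theorem}\label{th-db}
(ii) {\bf Delay Bound:} The effective load $\bar\gamma_\theta(r)$ is the minimum of $\sum_n r_n/\hC_n$ over all $\theta$-admissible $\hC$.
\begin{itemize}
\item[(a)] Suppose $\bar\gamma_\theta(r) \le 1$, and let $\hC$ be $\theta$-admissible with $\sum_n r_n/\hC_n \le 1$. Then, with $K$ from Th.~\ref{th-main}, every input conforming to $(r,\sigma)$ satisfies
\begin{equation}\label{eq-db}
\Prob\Big\{ D^j > \sum_n \frac{\sigma_n}{\hC_n} + y \Big\} \le K e^{-\theta y} \quad \text{for all } j \text{ and } y \ge 0.
\end{equation}
\item[(b)] Suppose $\bar\gamma_\theta(r) > 1$. Then there are $\eta \in (0,\theta)$, a burst vector $\sigma$, and a periodic input conforming to $(r,\sigma)$ with $\sup_j \E e^{\eta D^j} = \infty$.
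\end{itemize}
Hence the worst-case delay tail is $O(e^{-\theta y})$ for every $\sigma$ if and only if $\bar\gamma_\theta(r) \le 1$.
\end{theorem}

\begin{corollary}\label{co-bb}
{\bf Backlog and Guaranteed Rate:} Let $\hC$ be $\theta$-admissible, let the input conform to $(r,\sigma)$, and let $y\ge 0$. If $\sum_n r_n/\hC_n \le 1$, then
$$
\Prob\Big\{ B(t) > \sum_n \sigma_n + \Big(\sum_n r_n\Big)\Big(\sum_n \frac{\sigma_n}{\hC_n} + y\Big) \Big\} \le K e^{-\theta y}.
$$
If $\bar\rho = \sum_{m \neq n} r_m/\hC_m < 1$, then every packet $p^j$ of class $n$ satisfies
$$
\Prob\Big\{ d^j > GRC^j\big((1-\bar\rho)\hC_n\big) + \sum_{m \neq n} \frac{\sigma_m}{(1-\bar\rho)\hC_m} + y \Big\} \le K e^{-\theta y}.
$$
\end{corollary}

\begin{theorem}\label{th-st}
(iii) {\bf Stability Threshold:} If $H > 1$, then (\ref{eq-db}) holds for every conforming input with
\begin{equation}\label{eq-explicit}
\theta = \frac{\lambda H (H-1)}{\av{\rho^{-2}} - H}, \qquad \hC_n = \frac{H}{\av{\rho^{-2}/C_n}} .
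\end{equation}
If $H < 1$, then for every $\sigma$ there is a periodic input conforming to $(r,\sigma)$ for which $D^j \to \infty$ almost surely.
\end{theorem}

\begin{theorem}\label{th-order}
(iv) {\bf Worst Packet Order:}
\begin{itemize}
\item[(a)] If $\theta \le \lambda$, perfect interleaving is worst: $\bar\gamma_\theta(r) = \gamma_\theta(r)$. Let $\phi$ be a positive eigenvector of $\rho M$ and let $\psi = \phi/\rho$. The minimum in Th.~\ref{th-db} is attained by
\begin{equation}\label{eq-opt}
\frac{1}{\hC_n} = \gamma_\theta(r)\, \frac{\av{\psi^2/C_n}}{\av{\psi^2 \rho}} .
\end{equation}
\item[(b)] If $\theta \ge \Lambda$, separating the classes is worst: $\bar\gamma_\theta(r) = \sum_n r_n \gamma_\theta(\unit_n)$.
\item[(c)] For every $\theta > \lambda$, there are two classes and a vector $r$ with $\bar\gamma_\theta(r) > \gamma_\theta(r) = 1$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th-tight}
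(v) {\bf Tightness:} Suppose $H>1$, $\theta \le \lambda$ and $\gamma_\theta(r) = 1$, and take $\phi$ and $\hC$ from Th.~\ref{th-order}(a). Let $G(y)$ be the supremum of the probability in (\ref{eq-db}) over all $j$ and all inputs conforming to $(r,\sigma)$. Then, for every $\sigma$,
$$
\frac{\av{\phi}}{\max_i \phi(i)} \le \liminf_{y \to \infty} e^{\theta y} G(y) \le \sup_{y \ge 0} e^{\theta y} G(y) \le \kappa \sqrt{e\chi}.
$$
\end{theorem}

Neither constant in Th.~\ref{th-tight} depends on $\sigma$. Under its hypotheses, therefore, both the exponent and each coefficient $1/\hC_n$ in (\ref{eq-db}) are optimal.

\begin{theorem}\label{th-rev}
(vi) {\bf Necessity of Reversibility:} For every non-reversible $Q$, there are positive rate functions $C_1, C_2, C_3$, parameters $(r,\sigma)$ and a periodic conforming input such that $\rho(i) < 1$ in every state $i$, yet $D^j \to \infty$ almost surely.
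\end{theorem}

\subsection{Proofs}\label{sec-proofs}

\subsubsection{Preliminaries}

A {\em word} is a finite sequence of packets. Its {\em service time} is the time needed to send it without a pause, starting at time $0$. We write $\E_i$ for expectation given $Z(0) = i$.

For a mixture $x$, define $\tau_x(z)$ by $\int_0^{\tau_x(z)} dt/T_x(Z(t)) = z$. For $x = \unit_n$, this is the service time of $z$ bits of class $n$. The process $X(z) = Z(\tau_x(z))$ makes the same jumps as $Z$, with the holding times in state $i$ divided by $T_x(i)$. It is thus a Markov chain with generator $T_x Q$, and $\tau_x(z) = \int_0^z T_x(X(s))\,ds$. Since $T_xQ + \theta T_x = \theta T_x M$, the Feynman--Kac formula gives
\begin{equation}\label{eq-fk}
\E_i \big[ e^{\theta \tau_x(z)} f(X(z)) \big] = \big( e^{\theta z T_x M} f \big)(i).
\end{equation}
By the strong Markov property, the service time $\tau$ of the word $p^1, \dots, p^k$ then satisfies
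\begin{equation}\label{eq-word}
\E_i e^{\theta \tau} = \big( e^{\theta l^1 T_{n_1} M} \cdots e^{\theta l^k T_{n_k} M} \one \big)(i).
\end{equation}
All these matrix exponentials have nonnegative entries. Also, by the ergodic theorem, $\tau_r(z)/z \to 1/H$ almost surely from every initial state.

The first lemma is a version of the time reversal of Loynes \cite{Loynes62}.

\begin{lemma}\label{lm-rev}
Let $\tau_k$ be the service time of the first $k$ packets of the word $p^j, p^{j-1}, \dots, p^1$. For every $t$,
$$
\Prob\{d^j > t\} = \Prob\{ \tau_k > t - a^{j-k+1} \text{ for some } 1 \le k \le j \}.
$$
\end{lemma}

\begin{proof}
By (\ref{eq-d}), $d^j > t$ if and only if $t - F_m^{-1} \circ \cdots \circ F_j^{-1}(t) > t - a^m$ for some $m \le j$. The left side is the service time of $p^j, \dots, p^m$ over the channel $s \mapsto Z(t-s)$. By reversibility, this channel has the law of $Z$, apart from its values at jump instants.
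\end{proof}

The next three lemmas are used for the lower bounds. An {\em $m$-round} of a mixture $x$ is a word with one packet of length $x_n/m$ for each class with $x_n > 0$, in any order.

\begin{lemma}\label{lm-bad}
Suppose $\gamma_\theta(x^1) + \cdots + \gamma_\theta(x^k) > c > 0$. There are $\eta \in (0,\theta)$, $s > 0$, and a word with $s(x^1_n + \cdots + x^k_n)$ bits of each class $n$, with the following property. If one copy of the word arrives at each of the times $0, cs, 2cs, \dots$, then $\sup_j \E e^{\eta D^j} = \infty$.
\end{lemma}

\begin{proof}
By continuity, the hypothesis also holds with $\theta$ replaced by some $\eta \in (0,\theta)$. In this proof, let $M = I + Q/\eta$. If $\phi$ is the positive eigenvector of $T_x M$ with $\max \phi = 1$, then
$$
e^{\eta s T_x M} \one \ge e^{\eta s T_x M}\phi \ge (\min \phi)\, e^{\eta s \gamma_\eta(x)} \one .
$$
So for a large $s$ we have $e^{\eta s T_{x^1} M} \cdots e^{\eta s T_{x^k} M} \one \ge 3 e^{\eta c s} \one$.

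Form a word from $m$ $m$-rounds of $sx^1$, then $m$ $m$-rounds of $sx^2$, and so on. By the Lie product formula, its matrix product $\Phi$ in (\ref{eq-word}) converges to the product above as $m\to\infty$. Fix $m$ with $\Phi \one \ge 2e^{\eta cs} \one$. The service time $\tau$ of $J$ copies of this word satisfies $\E e^{\eta \tau} \ge 2^J e^{\eta csJ}$. By (\ref{eq-d}), the last packet of the $J$th copy has delay $D \ge \tau - csJ$. Hence $\E e^{\eta D} \ge 2^J$.
\end{proof}

\begin{lemma}\label{lm-avg}
Fix a channel path, a mixture $x$ and a positive integer $L$. Let $m$-rounds of $x$ be sent without a pause from time $t_{m,0}$, where $t_{m,0} \to t_0$, and let the $k$th end at $t_{m,k}$. Define $t(z)$ by $\int_{t_0}^{t(z)} ds/T_x(Z(s)) = z$. Then $\max_{k \le mL} |t_{m,k} - t(k/m)| \to 0$ as $m \to \infty$.
\end{lemma}

\begin{proof}
The first $mL$ rounds lie in a bounded interval that does not depend on $m$, and $Z$ has finitely many jumps there. The integral of $1/T_x(Z(s))$ over a round is exactly $1/m$ if the round contains no jump, and is $O(1/m)$ otherwise. So the integral from $t_0$ to $t_{m,k}$ is $k/m + o(1)$, uniformly in $k \le mL$. The claim follows because the integrand is bounded away from zero.
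\end{proof}

\begin{lemma}\label{lm-unst}
Let $Q$ be reversible or not. Suppose the service time of a word has mean greater than $s$ from every initial state. If the input consists of successive copies of this word, and the $J$th copy has arrived by time $Js$ for every $J$, then $D^j \to \infty$ almost surely.
\end{lemma}

\begin{proof}
Let $S_J$ be the service time of $J$ copies. Its increments are bounded, and their conditional means are at least $s + \epsilon$ for some $\epsilon>0$. The strong law for martingales gives $\liminf S_J/J \ge s+\epsilon$. By (\ref{eq-d}), every packet of copy $J+1$ has delay at least $S_J - (J+1)s$.
\end{proof}

\subsubsection{Proof of Theorem \ref{th-main}}

Let $\hC$ be $\theta$-admissible. The {\em work} of a word is the sum of $l^j/\hC_{n_j}$ over its packets. The central claim, proved in Steps 1 and 2, is that every word with service time $\tau$ and work $W$ satisfies
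\begin{equation}\label{eq-mom}
\E e^{\theta \tau} \le \sqrt{e\chi}\; e^{\theta W}.
\end{equation}

\medskip\noindent{\em Step 1: A norm that dominates $q$.} Define
$$
\|v\| = \max \big\{ \av{\psi v} : \av{T_n \psi^2} \le 1/\hC_n \text{ for all } n \big\}.
$$
The feasible set is compact, convex and symmetric, and $\psi = 0$ is strictly feasible. So $\|\cdot\|$ is a norm, and the Karush--Kuhn--Tucker conditions hold at any maximizer $\psi$. For $v \neq 0$, they give multipliers $x_n \ge 0$, not all zero, with
\begin{equation}\label{eq-kkt}
v = T_x \psi, \qquad x_n \av{T_n \psi^2} = x_n/\hC_n \quad \text{for all } n.
\end{equation}
Therefore $\|v\| = \av{T_x \psi^2}$ equals both $\av{v^2/T_x}$ and $\sum_n x_n/\hC_n$. By (\ref{eq-var}) and admissibility,
\begin{equation}\label{eq-dom}
q(v) \le \gamma_\theta(x) \av{v^2/T_x} \le \|v\|^2 .
\end{equation}

\medskip\noindent{\em Step 2: A potential function.} Consider a word of $\ell$ bits. For $0 \le z \le \ell$, let $u(z)$ be the vector (\ref{eq-word}) for the word formed by its last $z$ bits. Then $u(0) = \one$ and $\av{u(\ell)} = \E e^{\theta\tau}$. Away from packet boundaries,
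\begin{equation}\label{eq-ode}
u' = \theta T_n h, \qquad \text{where } h = Mu
\end{equation}
and $n=n(z)$ is the class at distance $z$ from the end of the word. We have $h(0) = \one$ and $h' = \theta M T_n h$. The matrices $MT_n$ have nonnegative off-diagonal entries, so $h \ge 0$ throughout.

Put $b = \|u\|$ and $g = q(u) = \av{uh}$. Both are Lipschitz in $z$, $b$ is positive, and $0 \le g \le b^2$ by (\ref{eq-dom}). Fix a point $z$ inside a packet at which $b$ is differentiable, and let $\psi$ be a maximizer for $u(z)$. By (\ref{eq-kkt}), $\psi$ is positive. The function $b(\cdot) - \av{\psi u(\cdot)}$ is nonnegative and vanishes at $z$, so its derivative there is zero. Thus
$$
b' = \theta \av{T_n \psi h} \ge 0 .
$$
By reversibility,
$$
g' = 2\av{u'\, Mu} = 2\theta \av{T_n h^2}.
$$
Now define the potential
$$
V = \ln b - \frac{g}{2b^2}.
$$
Using $b' \ge 0$ and $g \le b^2$, we obtain, for almost every $z$,
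\begin{align*}
V' &= \Big(1 + \frac{g}{b^2}\Big) \frac{b'}{b} - \frac{g'}{2b^2}
\;\le\; \frac{2b'}{b} - \frac{g'}{2b^2} \\
&= \theta \av{T_n \psi^2} - \theta \av{T_n (\psi - h/b)^2}
\;\le\; \frac{\theta}{\hC_n}.
\end{align*}
Integration gives $V(\ell) \le V(0) + \theta W$. Since $\ln b - \frac12 \le V \le \ln b$,
$$
\|u(\ell)\| \le \sqrt{e}\, \|\one\|\, e^{\theta W}.
$$

To pass from the norm to the mean, choose the class $n$ that maximizes $\hC_n \av{T_n}$, and let $c = (\hC_n \av{T_n})^{-1/2}$. The constant function $c$ is feasible, so $\|u(\ell)\| \ge c \av{u(\ell)}$. By the Cauchy--Schwarz inequality, every feasible $\psi$ satisfies
$$
\av{\psi}^2 \le \av{T_n\psi^2}\av{C_n} \le \av{C_n}/\hC_n \le c^2 \chi .
$$
So $\|\one\| \le c\sqrt{\chi}$, and (\ref{eq-mom}) follows.

\medskip\noindent{\em Step 3: The influence of the initial state.} We show that, for every word,
\begin{equation}\label{eq-ratio}
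\max u(\ell) \le \kappa \min u(\ell).
\end{equation}
Multiplying the lengths and the rates of one class by a common factor changes no service time. So in this step we may assume $1 \le T_n \le \Gamma$ for all $n$.

Fix $t > 0$. If $\ell \le t$, then $\ell \le \tau \le \Gamma \ell$, and any two entries of $u(\ell)$ have ratio at most $e^{\theta(\Gamma-1)t}$. Let $\ell > t$. The first $t$ bits take at most time $\Gamma t$, so
$$
\max u(\ell) \le e^{\theta \Gamma t} \max u(\ell - t).
$$
On the other hand, (\ref{eq-ode}) and $h \ge 0$ give $u' \ge \theta h = (Q + \theta I) u$. By variation of constants, $u(\ell) \ge e^{\theta t} e^{tQ} u(\ell-t)$. Hence
$$
\min u(\ell) \ge e^{\theta t} \min_{i,i'} (e^{tQ})_{ii'} \cdot \max u(\ell-t).
$$
Dividing and taking the infimum over $t$ proves (\ref{eq-ratio}).

\medskip\noindent{\em Step 4: From words to the queue.} Let $\tau_k$ and $W_k$ be the service time and the work of the first $k$ packets of $p^j, \dots, p^1$. By (\ref{eq-dhat}), $\hat d^j - a^{j-k+1} \ge W_k$. Lemma~\ref{lm-rev} with $t = \hat d^j + y$ gives
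\begin{equation}\label{eq-max}
\Prob\{d^j > \hat d^j + y\} \le \Prob\{ \tau_k > W_k + y \text{ for some } k \le j\}.
\end{equation}
Let $v_k$ be the vector (\ref{eq-word}) for the remaining $j-k$ packets. By the strong Markov property, $\xi_k = e^{\theta \tau_k} v_k(Z(\tau_k))$ is a nonnegative martingale with mean $\mu = \E e^{\theta \tau_j}$. By (\ref{eq-mom}) and (\ref{eq-ratio}),
$$
\mu = \E \xi_k \le \kappa \sqrt{e\chi}\, e^{\theta W_k} \min v_k .
$$
So $\tau_k > W_k + y$ implies $\xi_k > \mu e^{\theta y}/(\kappa\sqrt{e\chi})$. Doob's maximal inequality now gives (\ref{eq-main}) with $K = \kappa\sqrt{e\chi}$.

Suppose next that $\hC/(1-\delta)$ is admissible. Then (\ref{eq-mom}) holds with $(1-\delta)W$ in place of $W$. For $m = 0, 1, \dots$, take the longest initial part of the word, cut inside a packet if necessary, whose work satisfies $\theta(1-\delta) W \le m+1$. Let $S_m$ be its service time. If $\tau_k > W_k + y$ and $m = \lfloor \theta (1-\delta) W_k \rfloor$, then $\theta S_m \ge \theta\tau_k > \theta y + m/(1-\delta)$. By the union bound and Markov's inequality, (\ref{eq-max}) is at most
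$$
\sum_{m \ge 0} \sqrt{e\chi}\, e^{m+1 - m/(1-\delta) - \theta y}
= \frac{e\sqrt{e\chi}\, e^{-\theta y}}{1 - e^{-\delta/(1-\delta)}}
\le \frac{e\sqrt{e\chi}}{\delta}\, e^{-\theta y}.
$$
The last step uses $1 - e^{-s} \ge s/(1+s)$.

\medskip\noindent{\em Step 5: The converse.} Suppose $\gamma_\theta(x) > c = \sum_n x_n/\hC_n$ for some mixture $x$, and take the input of Lemma~\ref{lm-bad}. Each copy of the word has work $cs$, so $\hat d^j \le a^j + cs$ for all $j$. If (\ref{eq-main}) held, $\E e^{\eta D^j}$ would be bounded in $j$ for every $\eta \in (0,\theta)$. This contradicts the lemma.
\qed

\subsubsection{Proof of Theorem \ref{th-db} and Corollary \ref{co-bb}}

Define $\bar\gamma_\theta(x)$ for all mixtures by the same formula as for $r$. Since $q(v) \le \av{v^2}$, we have $\gamma_\theta(x) \le \sum_n x_n \max T_n$, so $\bar\gamma_\theta$ is finite. It is superadditive and positively homogeneous, and hence concave. At the interior point $r$ it has a supergradient $w$. By homogeneity, $w \cdot r = \bar\gamma_\theta(r)$, and then $w \cdot x \ge \bar\gamma_\theta(x) \ge \gamma_\theta(x)$ for all $x$. In particular $w_n > 0$, and $\hC_n = 1/w_n$ is admissible. Conversely, summing the admissibility condition over a decomposition of $r$ gives $\bar\gamma_\theta(r) \le \sum_n r_n/\hC_n$ for every admissible $\hC$. This proves the first assertion.

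For (a), we use the delay bound of \cite{Jiang13} in the reference system. Indeed, by (\ref{eq-dhat}),
$$
\hat d^j \le \max_{k \le j} \Big\{ a^k + \sum_n \frac{r_n (a^j - a^k) + \sigma_n}{\hC_n} \Big\} \le a^j + \hat D, \qquad \hat D = \sum_n \frac{\sigma_n}{\hC_n}.
$$
So (\ref{eq-db}) follows from (\ref{eq-main}). For (b), apply Lemma~\ref{lm-bad} with $c=1$ to a decomposition of $r$ whose value exceeds $1$. The resulting input conforms to $(r, sr)$.

For the backlog, consider the last packet, if any, that arrives by time $t - \hat D - y$. By (\ref{eq-db}), it has left by time $t$ except with probability at most $Ke^{-\theta y}$. If it has left, or if there is no such packet, $B(t)$ is at most the traffic of an interval of length $\hat D + y$.

For the guaranteed rate, we again follow \cite{Jiang13}. Let $k$ attain the maximum in (\ref{eq-dhat}), and let $\ell$ be the number of class $n$ bits in $p^k, \dots, p^j$. Then
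$$
\hat d^j - a^k \le \frac{\ell}{\hC_n} + \bar\rho\, (\hat d^j - a^k) + \sum_{m \neq n} \frac{\sigma_m}{\hC_m}.
$$
Solve for $\hat d^j$, use $GRC^j(R) \ge a^k + \ell/R$, and apply (\ref{eq-main}).
\qed

\subsubsection{Proof of Theorem \ref{th-st}}

Let $H>1$. Write $f = 1/\rho$, and let $s$ be the standard deviation of $f$ under $\pi$. The value of $\theta$ in (\ref{eq-explicit}) is positive and satisfies
$$
\beta := \frac{\lambda}{\theta} - 1 = \frac{s^2}{H(H-1)} .
$$
Let $v$ have standard deviation $\nu$. The definition of the spectral gap gives $q(v) \le \av{v}^2 - \beta \nu^2$. The covariance of $f$ and $v$ is at most $s\nu$ in absolute value, so
$$
H^2 \av{v}^2 \le \big( |\av{fv}| + s\nu \big)^2 \le H \av{fv}^2 + \frac{H}{H-1}\, s^2 \nu^2 .
$$
That is, $\av{v}^2 - \beta\nu^2 \le \av{fv}^2/H$. Hence, for every mixture $x$,
$$
q(v) \le \frac{\av{fv}^2}{H} \le \av{v^2/T_x}\, \frac{\av{T_x f^2}}{H} = \av{v^2/T_x} \sum_n \frac{x_n}{\hC_n}.
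$$
So $\hC$ is admissible by (\ref{eq-var}). Since $\sum_n r_n/\hC_n = \av{\rho f^2}/H = 1$, Th.~\ref{th-db}(a) applies.

Let $H<1$. Since $\tau_r(z)/z \to 1/H > 1$, Fatou's lemma gives an integer $L$ with $\E_i \tau_r(L) > L$ for all $i$. By Lemma~\ref{lm-avg} and Fatou's lemma, for all large $m$, the word made of $mL$ $m$-rounds of $r$ has mean service time greater than $L$ from every state. Let one such round arrive at each of the times $0, 1/m, 2/m, \dots$. This input conforms to $(r,\sigma)$ once $r_n/m \le \sigma_n$ for all $n$, and Lemma~\ref{lm-unst} applies.
\qed

\subsubsection{Proof of Theorem \ref{th-order}}

(a) Write $\gamma = \gamma_\theta(r)$. Then $M\phi = \gamma\psi$ and $q(\phi) = \gamma \av{\phi\psi} > 0$. Any $v$ can be written as $v = c\phi + f$, with $c = \av{v\psi}/\av{\phi\psi}$ and $\av{f\psi} = 0$. Then $q(v) = c^2 q(\phi) + q(f)$.

Since $\theta \le \lambda$, the matrix $M$ has exactly one positive eigenvalue, counted with multiplicity. So $q(f) \le 0$, for otherwise $q$ would be positive definite on the plane spanned by $\phi$ and $f$. Therefore, for every mixture $x$,
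$$
q(v) \le \gamma\, \frac{\av{v\psi}^2}{\av{\phi\psi}} \le \av{v^2/T_x}\; \gamma\, \frac{\av{\psi^2 T_x}}{\av{\psi^2 \rho}} .
$$
Thus (\ref{eq-opt}) is admissible, and it has $\sum_n r_n/\hC_n = \gamma$. By Th.~\ref{th-db}, $\bar\gamma_\theta(r) \le \gamma$. The reverse inequality holds by definition.

(b) Now $M$ is positive semidefinite for the inner product $\av{uv}$. The matrices $T_xM$ and $M^{1/2} T_x M^{1/2}$ have the same nonzero eigenvalues. The latter is self-adjoint and linear in $x$, so its largest eigenvalue is subadditive in $x$. Hence $\gamma_\theta(x) \le \sum_n x_n \gamma_\theta(\unit_n)$, and the decomposition $r = \sum_n r_n \unit_n$ is optimal.

(c) Take $f \neq 0$ with $Qf = -\lambda f$ and $\max |f| < 1$. Let $T_1 = 1+f$, $T_2 = 1-f$ and $r = (\frac12, \frac12)$. Then $\rho = \one$, so $\gamma_\theta(r) = 1$. As $\av{f} = 0$, the choice $v = T_n$ in (\ref{eq-var}) gives
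$$
\gamma_\theta(\unit_n) \ge 1 + (1 - \lambda/\theta) \av{f^2} > 1, \qquad n = 1, 2 .
$$
Hence $\bar\gamma_\theta(r) > 1$.
\qed

\subsubsection{Proof of Theorem \ref{th-tight}}

The upper bound is Th.~\ref{th-db}(a). For the lower bound, we interleave the classes finely and spread the bursts over a long interval before the observed packet.

Fix $\sigma'$ with $0 < \sigma'_n < \sigma_n$ and a positive integer $L$. Let $x = r + \sigma'/L$. Define a continuous clock $\tau(z)$ by $\tau(0) = 0$ and
$$
\tau'(z) = T_x(X(z)) \ \text{ for } z < L, \qquad \tau'(z) = \rho(X(z)) \ \text{ for } z > L,
$$
where $X(z) = Z(\tau(z))$. Put $Y(z) = \tau(z) - z$. Let $U(b)$ be the supremum of $\Prob\{D^j > b\}$ over all $j$ and all conforming inputs. We first show that, for $b>0$,
\begin{equation}\label{eq-fluid}
U(b) \ge \Prob\{ \sup\nolimits_z Y(z) > b \}.
\end{equation}

Take integers $L' > L$ and $m$. For $k = 0, \dots, mL'-1$, let a round arrive at time $L' - k/m$. It is an $m$-round of $x$ if $k < mL$, and an $m$-round of $r$ otherwise. An interval of length $t$ contains at most $r_n t + r_n/m + \sigma'_n$ bits of class $n$, so the input conforms for large $m$. Let $t_{m,k}$ be the service time of the first $k$ rounds of the reversed input. By Lemma~\ref{lm-rev}, the delay $D$ of the last packet satisfies
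$$
\Prob\{D > b\} \ge \Prob\{ t_{m,k} - k/m > b \text{ for some } k \le mL' \}.
$$
By Lemma~\ref{lm-avg}, applied to the two phases in turn, $\max_{k\le mL'} |t_{m,k} - \tau(k/m)| \to 0$ almost surely. Fatou's lemma, followed by $L' \to \infty$, gives (\ref{eq-fluid}).

Since $\rho M \phi = \phi$, (\ref{eq-fk}) shows that $e^{\theta Y(z)} \phi(X(z))$ is a martingale for $z \ge L$. The process $Y$ is continuous, is bounded by a constant $b_0$ on $[0,L]$, and tends to $-\infty$ because $H > 1$. For $b > b_0$, stop the martingale at $\inf\{z : Y(z) > b\}$. The stopped martingale is at most $e^{\theta b} \max\phi$, and it tends to zero if $Y$ never exceeds $b$. Hence
$$
e^{\theta b}\, U(b) \max \phi \ge \E\big[ e^{\theta Y(L)} \phi(X(L)) \big] \qquad (b > b_0).
$$

Let $\phi_L$ be the positive eigenvector of $T_x M$ normalized by $\min(\phi/\phi_L) = 1$. Then $\phi_L \le \phi$, and $\phi_L \to \phi$ as $L \to \infty$ because the Perron eigenvalue is simple. By (\ref{eq-fk}), the last expectation is at least $\av{\phi_L}\, e^{\theta L(\gamma_\theta(x) - 1)}$. The choice $v = \phi$ in (\ref{eq-var}), with $q(\phi) = \av{\phi^2/\rho}$, gives
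$$
\gamma_\theta(x) \ge \frac{\av{\phi^2/\rho}}{\av{\phi^2/(\rho + T_{\sigma'}/L)}} = 1 + \frac{1}{L} \sum_n \frac{\sigma'_n}{\hC_n} + O(L^{-2}).
$$
Letting first $b \to \infty$, then $L \to \infty$, and finally $\sigma' \to \sigma$, we obtain
$$
\liminf_{b \to \infty} e^{\theta b} U(b) \ge \frac{\av{\phi}}{\max \phi} \exp\Big( \theta \sum_n \frac{\sigma_n}{\hC_n} \Big).
$$
This is the claim, since $G(y) = U(\sum_n \sigma_n/\hC_n + y)$.
\qed

\subsubsection{Proof of Theorem \ref{th-rev}}

Let $\omega(f,g) = \av{f\,Qg} - \av{g\,Qf}$. This form is antisymmetric, and it vanishes when either argument is constant. As $Q$ is not reversible, there are $f, g$ with $|f|, |g| < \frac12$ and $\omega(f,g) > 0$. Define the rates by
$$
T_1 = 1 + f, \qquad T_2 = 1 + g, \qquad T_3 = 1 - f - g .
$$
Call a {\em cycle} the word of three packets of length $\epsilon$ with classes $1, 2, 3$, in this order. When cycles are sent without a pause, the channel states at their starts form a Markov chain with the positive transition matrix
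$$
P = e^{\epsilon T_1 Q} e^{\epsilon T_2 Q} e^{\epsilon T_3 Q} = I + 3\epsilon Q + O(\epsilon^2).
$$
Its stationary distribution $\pi_\epsilon$ satisfies $\pi_\epsilon Q = O(\epsilon)$, so $\pi_\epsilon = \pi + O(\epsilon)$. As a function of the initial state, the mean duration of a cycle is
\begin{align*}
&\sum_{n=1}^{3} e^{\epsilon T_1 Q} \cdots e^{\epsilon T_{n-1} Q} \int_0^\epsilon e^{z T_n Q}\, T_n \one \,dz \\
&\qquad = 3\epsilon \one + \epsilon^2 \Big( \sum_{k<n} T_k Q T_n + \frac12 \sum_n T_n Q T_n \Big)\one + O(\epsilon^3).
\end{align*}
Since $T_1+T_2+T_3$ is constant, $\sum_{k,n} \av{T_k Q T_n\one} = 0$. The $\pi$-average of the coefficient of $\epsilon^2$ therefore equals
$$
\frac12 \sum_{k<n} \omega(T_k, T_n) = \frac12\big(\omega(f,g) - \omega(f,g) + \omega(f,g)\big) = \frac{\omega(f,g)}{2}.
$$
So the mean duration under $\pi_\epsilon$ is $\mu = 3\epsilon + \epsilon^2 \omega(f,g)/2 + O(\epsilon^3)$, which exceeds $3\epsilon$ for small $\epsilon$.

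Fix such an $\epsilon$ and choose $s$ with $3\epsilon < s < \mu$. Let one cycle arrive at each of the times $0, s, 2s, \dots$. This input conforms with $r_n = \epsilon/s$ and $\sigma_n = \epsilon$, and $\rho(i) = 3\epsilon/s < 1$ in every state. From any state, the mean service time of $J$ cycles is $J\mu + O(1)$, which exceeds $Js$ for large $J$. Lemma~\ref{lm-unst}, applied to the word of $J$ cycles, completes the proof.
\qed

\subsection{Comparison}\label{sec-comp}

If the rates do not depend on the state, then $\gamma_\theta(x) = \sum_n x_n/C_n$, and $\kappa$ does not depend on $\theta$. Letting $\theta \to \infty$ in Th.~\ref{th-db}(a) returns the delay bound of \cite{Jiang13}.

With fading, condition (\ref{eq-direct}) implies $H>1$, because $\rho \le (\sum_n w_n r_n)/\min_n w_nC_n$. The two conditions can be far apart. In the example of Sec.~\ref{sec-3}, the threshold of Th.~\ref{th-st} for the total traffic rate is $\av{N/\sum_n T_n}$. By Jensen's inequality it is at least $1/0.109 \approx 9.17$ Mbps for every $N$, and it tends to this value as $N$ grows. The direct threshold tends to 1 Mbps. Substituting the mean rates would admit 90.1 Mbps, almost ten times too much.

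The single-user effective capacity of class $n$ at delay exponent $\theta$ is $1/\gamma_\theta(\unit_n)$. By Th.~\ref{th-order}(b), substituting these capacities into the load of \cite{Jiang13} is exact when $\theta \ge \Lambda$. For small $\theta$ it can be unsafe, since these capacities are then close to the mean rates. In that range the correct rates are given by (\ref{eq-opt}), and the rate of one class depends on the traffic of the others.

The constant $\kappa$ may grow quickly with the number of states. The second constant in Th.~\ref{th-main} avoids this, as $\chi$ involves only one user at a time. In the example, $\chi < 10$ for every $N$. Likewise, for independent users, $\lambda$ is the smallest of their individual spectral gaps.

Finally, Th.~\ref{th-tight} covers all sufficiently heavy loads whenever $\rho$ is not constant. In that case $\one$ is not an eigenvector of $\rho M$, so $\gamma_\lambda(r) > 1/H$ by (\ref{eq-var}). Scale $r$ by any factor in $[1/\gamma_\lambda(r), H)$. After scaling, $H>1$ and $\gamma_\lambda(r) \ge 1$, while $\gamma_\theta(r) \le 1$ at the exponent (\ref{eq-explicit}), which is at most $\lambda$. By continuity, $\gamma_\theta(r) = 1$ for some $\theta \le \lambda$.

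\section{Concluding Remarks}\label{sec-5}

Over a reversible Markov channel, a multiclass FIFO queue can be analyzed as a constant-rate one, and Th.~\ref{th-main} says exactly which constant rates may be used. Some cases are not settled here. Th.~\ref{th-st} leaves out the boundary $H=1$. Outside the setting of Th.~\ref{th-tight}, our exponent is optimal over all burst sizes, but a fixed $\sigma$ may allow a better one. The lower bounds may use short packets. The upper bounds do not cover sources that react to the channel.

We close with the relation to earlier work. The constant-rate bounds used above are Jiang's \cite{Jiang13}. Jiang and Misra \cite{JM16} extended the delay analysis to random traffic, still with constant class rates. The poor performance of FIFO over bursty wireless channels was pointed out in \cite{Bhagwat96}, and harmonic means of user rates are familiar from the 802.11 performance anomaly \cite{Heusse03}. Multi-user Markov channels are studied, for example, in \cite{Andrews04, LN11}, but there the server has a queue per user and chooses the order itself. For one fixed mixture, the eigenvalue $\gamma_\theta(x)$ belongs to the standard theory of Markov fluid queues and effective capacity \cite{EM93, WN03, Liu07}. The use of martingales in Step 4 and in Th.~\ref{th-tight} goes back to Kingman \cite{Kingman64} (see also \cite{CPS13}), and the union bound is customary in stochastic network calculus \cite{JL08}.

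What this paper adds is the passage from fixed mixtures to all packet orders. In control terms, (\ref{eq-mom}) says that the positive switched system with matrices $T_nM - I/\hC_n$ has bounded trajectories whenever no convex combination of them has a positive eigenvalue. For general positive systems, stability of all convex combinations implies stability under switching in dimension two, but not in dimension three or more \cite{GSM07, FMC09}. The broad idea that symmetry supplies a potential against an arbitrary schedule appears in \cite{CTW93} for random walks, and self-adjointness is used in \cite{LLPZ19} to compare periodic and averaged eigenvalue problems. We are not aware of an earlier form of (\ref{eq-mom}) or of the potential used to prove it.

\end{document}
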